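# A REWEIGHTING METHOD WITH NEARLY OPTIMAL STEP COUNT FOR VARIOUS WEBER PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods of Weiszfeld type replace the Weber problem by a sequence of weighted mean problems. This paper determines, up to logarithmic factors, how many such steps are needed for relative error $\varepsilon$ under any fixed $l_p$-norm, in the worst case over the dimension, the customers and the closed convex feasible region. The number is $\varepsilon^{-\alpha}$, where $\alpha=1/3$ for $p=1$, $\alpha=0$ for $1<p\le2$, $\alpha=(p-2)/(2p+2)$ for $2<p<\infty$, and $\alpha=1/2$ for $p=\infty$. A deterministic method without singular points attains these exponents. It also attains $\alpha=1/2$ for every norm and $\alpha=0$ for every 2-uniformly convex norm. The lower bounds, whose instances have dimension polynomial in $1/\varepsilon$, hold for randomized methods. For deterministic methods they hold even if Euclidean projections onto the region are also allowed. The steps are assumed exact, and the work between them is not counted.

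*Mathematics subject classification:* 90B85, 90C25, 90C60.

*Key words:* Various Weber problems, Weiszfeld procedure, Projection-type method, Oracle complexity, Uniform convexity.

## 1. Introduction

Let $a_1,\dots,a_n\in R^d$ be customers with positive weights $w_i$ of sum one, let $X\subset R^d$ be nonempty, closed and convex, and let $\|\cdot\|$ be a norm. Following Jiang and Chen [11], we refer to the following family as various Weber problems:

$$\text{VWP:}\qquad C^*=\min_{x\in X}C(x),\qquad C(x)=\sum_{i=1}^n w_i\|x-a_i\|. \tag{1.1}$$

A point $x\in X$ is an *$\varepsilon$-solution* if $C(x)\le(1+\varepsilon)C^*$. Throughout, $0<\varepsilon<1/2$.

The classical approach to (1.1), due to Weiszfeld [16], is to solve mean problems with changing weights. Fix an exponent $m>1$. A *reweighting step* takes a nonzero vector $c\ge0$ and returns some point of

$$\operatorname*{argmin}_{x\in X}\ \sum_{i=1}^n c_i\|x-a_i\|^m. \tag{1.2}$$

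For the Euclidean norm and $m=2$, this is the projection of a weighted centroid onto $X$. For the $l_p$-norm and $m=p$, the objective is separable in the coordinates.

A *reweighting method* knows the norm, the customers and their weights, and learns about $X$ only through such steps. It may choose the vectors $c$ and its output by any adaptive rule, and it must work whichever minimizers are returned. Its cost is the number of steps.

Weiszfeld's own rule is undefined at the customers, and its known rates depend on their positions. Jiang and Chen gave a projection-type method which has no singularity and treats the $l_1$, $l_2$ and $l_\infty$-norms alike. They proved convergence without a rate. This leaves open how fast methods of these two kinds can be, and whether the three norms are equally difficult for them.

We show that the best worst-case step count under the $l_p$-norm is $\varepsilon^{-\alpha(p)}$, up to powers of $\log(1/\varepsilon)$, where

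$$\alpha(p)=\begin{cases}1/3,&p=1,\\ 0,&1<p\le2,\\ \dfrac{p-2}{2p+2},&2<p<\infty,\\ 1/2,&p=\infty.\end{cases} \tag{1.3}$$

More precisely, we prove the following, with constants depending only on $p$ and $m$.

1. A deterministic reweighting method needs $O(\varepsilon^{-\alpha(p)}\log^4(1/\varepsilon))$ steps, for all $n$, $d$, $a_i$, $w_i$ and $X$ (Theorem 1).
2. If $\alpha(p)>0$, every randomized reweighting method needs $\Omega(\varepsilon^{-\alpha(p)}/\log^2(1/\varepsilon))$ steps on some instance with $n$ and $d$ polynomial in $1/\varepsilon$. So does every deterministic method whose steps are reweighting steps or Euclidean projections onto $X$ (Theorem 2).

Thus the three norms of [11] have three different exponents. Theorem 1 also covers general norms. In particular, for every 2-uniformly convex norm, such as the Schatten $p$-norms with $1<p\le2$, the constrained Weber problem reduces to $O(\log^4(1/\varepsilon))$ constrained mean problems.

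Section 2 reviews earlier methods. Section 3 restates VWP in terms of distance vectors, and Section 4 prepares a search strategy. The method is described in Section 5 and analyzed in Section 6. Section 7 proves the lower bounds, and Section 8 concludes.

## 2. Some Existing Algorithms

### 2.1 Weiszfeld procedure

Weiszfeld's iteration is (1.2) with Euclidean distances, $X=R^d$, $m=2$ and $c_i=w_i/\|x^k-a_i\|$. Constrained versions are studied in [14, 15], and a version in general spaces in [8]. Beck and Sabach [2] proved the rate $O(1/k)$, and $O(1/k^2)$ for a modification, with constants that depend on the customers. For sums of Euclidean norms, the multiplicative-weights method of [6] uses about $n^{1/3}\varepsilon^{-8/3}$ weighted least-squares steps. A coordinatewise variant for $l_p$-distances converges for $1\le p\le2$ if it avoids singular points, and may fail for $p>2$ [4].

### 2.2 Projection-type and direct methods

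Let $P$ denote Euclidean projection, and let $B_i$ be the ball of radius $w_i$ in the dual norm. The method of [11] computes

$$\tilde z_i=P_{B_i}(z_i+x-a_i),\qquad \tilde x=P_X\Big(x-\frac1n\sum_i(2\tilde z_i-z_i)\Big)$$

and then makes a relaxed move towards $(\tilde x,\tilde z)$. It is deterministic and uses $X$ only through $P_X$, so Theorem 2 applies to it in $R^d$.

When $X=R^d$, special algorithms are available. The $l_1$ problem splits into weighted medians, and the $l_\infty$ problem is a flow problem [10]. Cohen et al. [7] solve the Euclidean problem in time $O(nd\log^3(1/\varepsilon))$. We know of no earlier polylogarithmic bound on reweighting steps for non-Euclidean norms that is independent of the data and the dimension, and of no matching lower bounds.

**Remark 1.** Theorem 2 concerns the access to $X$ described in Section 1. It does not cover methods that read an explicit description of $X$ or weight the coordinates separately, and it says nothing about a fixed dimension.

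## 3. Reformulation of VWP

Write $r_i(x)=\|x-a_i\|$ and $r(x)=(r_1(x),\dots,r_n(x))$, and let $\mathbf 1$ be the all-ones vector. Define

$$\Omega=\{t\in R^n\mid t\ge r(x)\text{ for some }x\in X\}.$$

Such an $x$ is a *witness* of $t$. Convex combinations of witnesses are witnesses of the corresponding combinations. Hence $\Omega$ is convex, and $C^*=\min_{t\in\Omega}w^Tt$. We fix an optimal point $x^*$ of (1.1).

**Proposition 1.** *If a step with weights $c$ returns $x$, and $r=r(x)$, then*

$$\sum_i c_ir_i^{m-1}(b_i-r_i)\ge0,\qquad\forall\,b\in\Omega. \tag{3.1}$$

*Moreover, one step yields a point $x^0\in X$ with $C(x^0)\le5C^*$.*

*Proof.* The vector $r$ minimizes $\sum_ic_ib_i^m$ over $\Omega$, and (3.1) is its optimality condition.

Let $j$ minimize $C(a_j)$. The triangle inequality gives $C(a_j)\le\sum_lw_lC(a_l)\le2C^*$ and $\|a_j-x^*\|\le C(a_j)+C^*\le3C^*$. A step with all weight on $a_j$ returns a point $x^0$ of $X$ nearest to $a_j$. Then $C(x^0)\le C(a_j)+\|a_j-x^*\|\le5C^*$. ∎

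If $C(x^0)=0$, the problem is solved. Otherwise, in Sections 5 and 6 we choose the unit of length so that $C(x^0)=1$. Then $1/5\le C^*\le1$.

## 4. Preliminaries for the Proposed Method

**Definition 1.** *Let $q\ge2$ and $\kappa>0$. A norm is $q$-uniformly convex with constant $\kappa$ if $\|u+u'\|\le2-\kappa\|u-u'\|^q$ for all unit vectors $u,u'$.*

For $1<p<\infty$, the $l_p$ and Schatten $p$-norms have this property with $q=\max(p,2)$ and $\kappa$ depending only on $p$ [1]. We treat four cases together.

- **(a)** The norm is arbitrary and $\alpha=1/2$.
- **(b)** The norm is $l_1$ and $\alpha=1/3$.
- **(c)** The norm is $q$-uniformly convex and $\alpha=1/2-1/q$.
- **(d)** The norm is $l_p$ with $2<p<\infty$, and $\alpha=(p-2)/(2p+2)$.

Constants in $O(\cdot)$ and $\lesssim$ depend only on $m$ and, where relevant, on $p,q,\kappa$.

Let $E$ be a Euclidean space with norm $|\cdot|$, unit ball $B$ and standard Gaussian vector $\gamma$. The Gaussian width of a compact set $A$ is $\operatorname{wid}A=\mathbb E\max_{a\in A}\langle\gamma,a\rangle$. The next result adapts the Steiner point argument of Bubeck et al. [5].

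**Proposition 2.** *Let $Q\subset E$ be closed and convex, $A\subset E$ compact and convex, $h\in E$, $\eta\ge0$ and $\delta>0$. An unknown point $v$ lies in $Q\cap([-h,h]+A+\eta B)$. A player repeatedly proposes $z\in Q$ and receives in reply a unit vector $u$ with $\langle u,z-v\rangle\ge\delta$. There is a deterministic strategy under which the number of replies is*

$$O\left(\log\Big(2+\frac{|h|}\delta\Big)\,\log^{1/2}\Big(2+\frac{\operatorname{wid}A}\delta\Big)\Big(1+\frac{\operatorname{wid}A}\delta+\frac{\eta^2}{\delta^2}\Big)\right). \tag{4.1}$$

*Proof.* Let $Z$ consist of the triples $(\sigma,a,b)\in[-1,1]\times A\times(\eta+\delta)B$ for which $\sigma h+a+b$ lies in $Q$ and, in place of $v$, satisfies all replies so far. This set is compact and convex. Since the ball has been enlarged by $\delta$, the range of $\sigma$ on $Z$ is always an interval of length at least $\min(1,\delta/|h|)$.

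The player fixes $\sigma$ at the midpoint of this interval until the corresponding slice of $Z$ is empty, and then starts again. Each completed epoch at least halves the interval. This gives the first factor in (4.1).

Let $Z_1\supset\dots\supset Z_N$ be the successive nonempty slices in one epoch. Put

$$f_l(\gamma)=\max_{(a,b)\in Z_l}\big\{\langle\gamma,a\rangle-|b|^2/\delta\big\}.$$

For almost every $\gamma$ the maximizer $(a^l,b^l)$ is unique, and $a^l=\nabla f_l(\gamma)$. The player proposes $z_l=\sigma h+\mathbb E(a^l+b^l)$. By convexity $(\mathbb Ea^l,\mathbb Eb^l)\in Z_l$. Hence $z_l\in Q$, and for $l<N$ the reply $u$ to $z_l$ satisfies

$$\delta\le\langle u,z_l-z_{l+1}\rangle. \tag{4.2}$$

Let $F=f_l-f_{l+1}$. Strong concavity in $b$ gives $F\ge|b^l-b^{l+1}|^2/\delta$, so

$$|\mathbb E(b^l-b^{l+1})|\le(\delta\,\mathbb EF)^{1/2}\le\delta/4+\mathbb EF.$$

Also $|\nabla F|\le\operatorname{diam}A\le3\operatorname{wid}A$. The Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$ therefore gives $(\mathbb EF^2)^{1/2}\le\mathbb EF+3\operatorname{wid}A$.

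Set $T=2\ln^{1/2}(2+12\operatorname{wid}A/\delta)$. We integrate by parts, and use $F\ge0$, the Cauchy–Schwarz inequality and $\mathbb E(\langle u,\gamma\rangle-T)_+^2\le e^{-T^2/2}$. This yields

$$\langle u,\mathbb E(a^l-a^{l+1})\rangle=\mathbb E[\langle u,\gamma\rangle F]\le T\,\mathbb EF+e^{-T^2/4}(\mathbb EF^2)^{1/2}\le(T+1)\mathbb EF+\delta/4.$$

By (4.2), $\mathbb EF\ge\delta/(2T+4)$. On the other hand, $\mathbb Ef_1-\mathbb Ef_N\le\operatorname{wid}A+(\eta+\delta)^2/\delta$. This bounds $N$, and hence the number of replies in the epoch, by the last two factors of (4.1). ∎

## 5. The Proposed Reweighting Method

The method runs in phases. Each phase has a bound $\Delta\in(\varepsilon/5,1]$ on the current error, and uses

$$L=\lceil\log_2(150/\varepsilon)\rceil,\qquad\beta=\frac{\Delta}{30L},\qquad k=\Delta^{-\alpha},\qquad\tau=\frac1{64mk}.$$

A *state* is a triple $(y,t,D)$ with $y\in X$, $D>0$, $t\ge r(y)$ and $t\ge D\mathbf 1$. It defines the inner product $\langle u,v\rangle=\sum_iw_iu_iv_i/t_i$ on $R^n$, with norm $|\cdot|$.

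For $b\ge0$ and $s>0$ let

$$\varphi(b,s)=\frac{b^m}{ms^{m-1}}+\frac{m-1}m\,s.$$

This function is jointly convex and nondecreasing in $s$ for $s\ge b$. It is at least $b$, with equality at $s=b$.

Given a state and positive weights $\omega\le w$, put $b^+=\max(b,t/2)$ entrywise, and $\Phi(b)=\sum_i\omega_i\varphi(b_i,b_i^+)$. Then $\Phi(b)\ge\omega^Tb$, with equality if $b\ge t/2$. For vectors $r\ge0$ and $s\ge t/2$ define

$$g_i=\begin{cases}1-(r_i/s_i)^{m-1},&r_i>s_i,\\[3pt] (m-1)\min\Big\{\dfrac{1-(r_i/s_i)^m}{m},\ \dfrac{2s_i}{t_i}-1\Big\},&r_i\le s_i.\end{cases} \tag{5.1}$$

**The procedure Local$(y,t,D,\omega)$.**

**Step 0.** Set $b=t$, with witness $y$. Start the strategy of Proposition 2 with $Q=\{z\mid -t/2\le z\le15t\}$, $\delta=\sqrt{k\beta}$, and the $h,A,\eta$ constructed in Lemma 2 below.

**Step 1.** With the current proposal $z$, put $s=(1-\tau)b^++\tau(t+z)$. Make a reweighting step with $c_i=\omega_is_i^{1-m}$. Let $x$ be its result and $r=r(x)$.

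**Step 2.** If $\Phi(r)\le\Phi(b)-\tau\beta/2$, replace $b$ by $r$, with witness $x$ (a *descent step*). Otherwise put $u_i=\omega_it_ig_i/w_i$ where $|g_i|\le1$ and $u_i=0$ elsewhere, and give the strategy the reply $u/|u|$ (a *null step*). Go to Step 1.

The procedure stops after $\lceil KkL^{5/2}\rceil$ steps if $\alpha>0$, and after $\lceil KL^2\rceil$ steps if $\alpha=0$, where $K$ is a sufficiently large constant. It stops earlier if $u=0$ or if the set $Z$ of the strategy is empty. It returns the witness of $b$.

**The proposed method.**

**Step 0.** Compute $x^0$, record it as a candidate, and set $\Delta=1$.

**Step 1.** Let $y$ be the candidate of least cost. If $\Delta\le\varepsilon/5$, output $y$. Otherwise set $D=\Delta/10$ and $t=r(y)+D\mathbf 1$.

**Step 2.** Perform the following round $37L$ times.

1. Record Local$(y,t,D,w)$ as a candidate.
2. Let $S=\{i\mid t_i<2D\}$ and $w_S=\sum_{i\in S}w_i$. If $w_SD\le2\beta$, replace $(t,D)$ by $(\max(t,2D\mathbf 1),2D)$ and end the round.
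3. Otherwise let $\omega_i=w_i(1-\beta/(w_SD))$ on $S$ and $\omega_i=w_i$ elsewhere. Compute $x=$ Local$(y,t,D,\omega)$. If $\|x-y\|\ge4D$, put $\lambda=2D/\|x-y\|$ and then double $D$. If not, put $\lambda=1/2$ and halve $D$. Replace $(y,t)$ by $(1-\lambda)(y,t)+\lambda(x,r(x))$.

**Step 3.** Replace $\Delta$ by $2\Delta/3$ and go to Step 1.

**Remark 2.** Every round produces a state. In the doubling case of item 3, this follows from $(1-\lambda)t_i+\lambda r_i(x)\ge\lambda(r_i(y)+r_i(x))\ge\lambda\|x-y\|$. The other cases are immediate. In particular $s\ge t/2>0$, so no singularity occurs when an iterate meets a customer.

**Remark 3.** Mixing the best point with a second sequence, as in Step 1 of Local, is the usual device of accelerated proximal and level methods [9, 12]. Here the second sequence comes from Proposition 2, which lets it exploit the geometry of the norm.

## 6. Convergence Analysis

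We first extract an inequality from a single step.

**Lemma 1.** *In Step 1 of Local, every $b\in\Omega$ satisfies*

$$\Phi(b)\ge\Phi(r)+\sum_i\omega_ig_i(b_i^+-s_i)+\frac1{4m}\sum_i\omega_it_i\min(g_i^2,|g_i|). \tag{6.1}$$

*Proof.* Put $\lambda_i=(r_i/s_i)^{m-1}$. By (3.1), $\sum_i\omega_i\lambda_i(b_i-r_i)\ge0$. Dropping the index, it suffices to prove

$$F:=\varphi(b,b^+)-\varphi(r,r^+)-\lambda(b-r)\ge g(b^+-s)+\frac t{4m}\min(g^2,|g|).$$

Suppose $r>s$. Then $r^+=r$ and $g=1-\lambda<0$, so

$$F\ge g(b-r)\ge g(b^+-s)+|g|(r-s).$$

The claim follows from

$$r-s=s\big((1+|g|)^{1/(m-1)}-1\big)\ge\frac{t\ln(1+|g|)}{2(m-1)}\ge\frac{t\min(|g|,1)}{4m}.$$

Suppose $r\le s$. Let $f=\partial_s\varphi(r,s)$, $\Gamma=2(m-1)/t$ and $s'=s-g/\Gamma$. By (5.1), $g=\min\{f,\Gamma(s-t/2)\}$, so $s'\ge t/2$. The second derivative of $\varphi(r,\cdot)$ is at most $\Gamma$ on $[r^+,\infty)$. If $r\ge t/2$, this gives $f\le\Gamma(s-r)$. Hence $s'\ge r^+$ in all cases, and

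$$\varphi(r,r^+)\le\varphi(r,s')\le\varphi(r,s)+f(s'-s)+g^2/(2\Gamma).$$

Joint convexity gives $\varphi(b,b^+)\ge\varphi(r,s)+\lambda(b-r)+f(b^+-s)$. Either $f=g$, or $f>g$ and $s'=t/2\le b^+$. Therefore

$$F\ge g(b^+-s')-\frac{g^2}{2\Gamma}=g(b^+-s)+\frac{tg^2}{4(m-1)}.\qquad∎$$

The next lemma determines the exponents. Its case (c) extends to uniformly convex norms the observation of [7] that the Euclidean objective has at most one nearly flat direction.

**Lemma 2.** *From a state and $\Delta$, without access to $X$, one can determine a vector $h$, a compact convex set $A$ and a number $\eta$ with the following properties. If $w^Tt\le C^*+2\Delta$, then*

$$|h|\lesssim1,\qquad\operatorname{wid}A\lesssim k^{3/2}\Delta^{1/2},\qquad\eta\lesssim k\Delta^{1/2}, \tag{6.2}$$

*and $\frac12(r(y')-t)\in[-h,h]+A+\eta B$ for every $y'\in X$ with $\|y'-y\|\le30D$ and $C(y')\le C(y)$. In cases (a) and (c), $A=\{0\}$.*

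*Proof.* We have $D\le w^Tt\le3$ and

$$|t-r(y)|^2\le w^T(t-r(y))\le2\Delta. \tag{6.3}$$

Terms of length $O(\Delta^{1/2})$ can be absorbed in $\eta B$, and the factor $1/2$ only rescales the sets. So it suffices to treat $r(y')-r(y)$. Its entries are at most $30D$ in absolute value, and any such vector has squared length at most $900D\lesssim1$.

*Case (a).* Here $k\Delta^{1/2}=1$, so we take $h=0$ and $A=\{0\}$.

*Case (b).* Translate $y$ to the origin. Take $h=0$, and let $A$ be the convex hull of $\{r(x)-r(0)\mid\|x\|_1\le30D\}$. Since $k^{3/2}\Delta^{1/2}=1$, we must show $\operatorname{wid}A\lesssim1$.

Let $E_x\subset\{1,\dots,d\}\times R$ be the union of the segments from $(j,0)$ to $(j,x_j)$. Its measure is $\|x\|_1$, and

$$r_i(x)-r_i(0)=\operatorname{meas}E_x-2\operatorname{meas}(E_x\cap E_{a_i}).$$

Write $\langle\gamma,v\rangle=\sum_i\gamma_i\sqrt{w_i/t_i}\,v_i$ with independent standard normal $\gamma_i$. Put

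$$Y_0=\sum_i\gamma_i\sqrt{w_i/t_i},\qquad Y=\sum_i\gamma_i\sqrt{w_i/t_i}\,1_{E_{a_i}}.$$

For $\|x\|_1\le30D$,

$$\langle\gamma,r(x)-r(0)\rangle=\int_{E_x}(Y_0-2Y)\le30D|Y_0|+2\Big(30D\int Y^2\Big)^{1/2}.$$

Now $\mathbb EY_0^2\le1/D$ and $\mathbb E\int Y^2=\sum_iw_ir_i(0)/t_i\le1$. Thus $\operatorname{wid}A\lesssim D^{1/2}\lesssim1$.

*Case (c).* Write $e=y'-y$, $r_i=r_i(y)$ and $r_i'=r_i(y')$. Let $I=\{i\mid r_i\ge t_i/2\}$. By (6.3), $\sum_{i\notin I}w_it_i\le4\Delta$. The entries outside $I$ are bounded by $30t_i$, so they form a vector of length $O(\Delta^{1/2})$. We may therefore assume $I\ne\emptyset$, and we restrict all vectors and sums to $I$. There $r_i'\le61r_i$ and $r_i'\le31t_i$.

Put $J_i=r_i+r_i'-2r_i((y+y')/2)\ge0$. The midpoint is feasible, so

$$\sum_iw_iJ_i\le C(y)+C(y')-2C^*\le4\Delta. \tag{6.4}$$

Write $y-a_i=r_iu_i$ and $y'-a_i=r_i'u_i'$ with unit vectors $u_i,u_i'$, and put

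$$\xi_i=r_i'\|u_i'-u_i\|=\|e-(r_i'-r_i)u_i\|.$$

We have $J_i\ge\min(r_i,r_i')(2-\|u_i+u_i'\|)\gtrsim t_i^{1-q}\xi_i^q$. Hence

$$\sum_iw_it_i^{1-q}\xi_i^q\lesssim\Delta. \tag{6.5}$$

Hölder's inequality and $w^Tt\le3$ give, for every vector $v$,

$$|v|\lesssim\Big(\sum_iw_it_i^{1-q}|v_i|^q\Big)^{1/q}. \tag{6.6}$$

We next find a line, independent of $y'$, that passes close to $e$. On unit vectors use the pseudometric $\varrho(u,u')=\min\|u\pm u'\|$. Let $W_q=\sum_iw_it_i^{1-q}$ and

$$\Pi(u)=\Big(W_q^{-1}\sum_iw_it_i^{1-q}\varrho(u,u_i)^q\Big)^{1/q}.$$

Choose $\bar u$ among the $u_i$ with least $\Pi$. For any unit vector $u$, some $i$ has $\varrho(u,u_i)\le\Pi(u)$. The triangle inequality then gives $\Pi(\bar u)\le\Pi(u_i)\le2\Pi(u)$, and so $\varrho(u,\bar u)\le3\Pi(u)$.

For $e\ne0$ we have $\varrho(e/\|e\|,u_i)\le2\xi_i/\|e\|$. By (6.5), with a suitable constant $K_1$,

$$e=\pm\|e\|\bar u+e',\qquad\|e'\|\le\rho:=K_1(\Delta/W_q)^{1/q}.$$

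Let $f_i$ be a linear functional of norm one with $f_i(u_i)=1$, and put $Tx=(f_i(x))_i$. Then

$$r'-r=\pm\|e\|T\bar u+Te'+R,\qquad R_i=r_i'f_i(u_i-u_i')\in[0,\xi_i]. \tag{6.7}$$

Take $h=30D\,T\bar u$. By (6.5) and (6.6), $|R|\lesssim\Delta^{1/q}$ and $|Te'|\le|\rho\mathbf 1|\lesssim\Delta^{1/q}$. Since $k\Delta^{1/2}=\Delta^{1/q}$, this settles case (c).

*Case (d).* We keep (6.7) and $h$, with $q=p$, and improve the bounds on the last two terms.

Fix $i$. Put $z=y-a_i$ and $\psi(\sigma)=\|z+\sigma e\|_p$. With $\psi''$ understood as a measure,

$$R_i=\int_0^1(1-\sigma)\psi'',\qquad J_i=\int_0^1\min(\sigma,1-\sigma)\psi''.$$

The two kernels are comparable for $\sigma\ge\sigma_0:=1/120$. On $[0,\sigma_0]$ we have $r_i/2\le\psi\le3r_i/2$, and Lagrange's identity gives

$$\psi''=(p-1)\psi^{1-2p}\sum_{j<l}\big|(z_j+\sigma e_j)(z_l+\sigma e_l)\big|^{p-2}(z_je_l-z_le_j)^2.$$

By homogeneity and compactness, all polynomials $P$ of degree at most two satisfy

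$$\int_0^{\sigma_0}|P|^{p-2}d\sigma\lesssim\int_0^{\sigma_0}\sigma|P|^{p-2}d\sigma.$$

Hence $R_i\lesssim J_i$. Also $R_i\le2\|e\|\le60t_i$, so (6.4) gives $|R|^2\lesssim\Delta$.

It remains to split $Te'$. Let $p'=p/(p-1)$, $W=\sum_iw_i/t_i$ and $\pi_i=w_i/(t_iW)$. We already know that $\rho W^{1/2}=|\rho\mathbf 1|\lesssim\Delta^{1/p}$. Let $f_{ij}$ be the coefficients of $f_i$, and put $\nu_j=\sum_i\pi_i|f_{ij}|^{p'}$, so that $\sum_j\nu_j=1$.

Write $T=T'+T''$, where the entries $f'_{ij}$ of $T'$ are those $f_{ij}$ with $|f_{ij}|^{p'}\le k\nu_j$, and zero otherwise. By Markov's inequality, the nonzero entries in each column of $T''$ have $\pi$-mass at most $1/k$. Hölder's inequality in each row gives $\sum_i\pi_i|(T''e')_i|^p\le\rho^p/k$. Hence

$$|T''e'|\lesssim\Delta^{1/p}k^{-1/p}.$$

Take $A=\{T'x\mid\|x\|_p\le\rho\}$. Since $\sum_i\pi_i(f'_{ij})^2\le k^{2/p'-1}\nu_j^{2/p'}$, Jensen's inequality gives

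$$\operatorname{wid}A=\rho W^{1/2}\,\mathbb E\Big\|\sum_i\gamma_i\sqrt{\pi_i}f_i'\Big\|_{p'}\le\rho W^{1/2}\Big(\sum_jk^{1-p'/2}\nu_j\Big)^{1/p'}\lesssim\Delta^{1/p}k^{1/2-1/p}.$$

The choice of $\alpha$ means exactly that $\Delta^{1/p}k^{-1/p}=k\Delta^{1/2}$. This proves (6.2). ∎

**Lemma 3.** *Suppose that $w^Tt\le C^*+2\Delta$, $0<\omega\le w$ and $\sum_i(w_i-\omega_i)\le\beta/D$. Let $y'$ be as in Lemma 2 and $t^*=(t+r(y'))/2$. Then the point $x$ returned by Local satisfies*

$$\omega^Tr(x)\le\omega^Tt^*+\beta.$$

*Proof.* Put $v=t^*-t$. Then $t^*\in\Omega$ and $-t/2\le v\le15D\mathbf 1$. Thus $v\in Q$ and $\Phi(t^*)=\omega^Tt^*$. The value $\Phi(b)$ never increases, and $\omega^Tr(x)\le\Phi(b)$ at the end. It therefore suffices to rule out that $\Phi(b)>\Phi(t^*)+\beta$ throughout. Assume this inequality.

Initially,

$$\Phi(t)-\Phi(t^*)=-w^Tv+(w-\omega)^Tv\le2\Delta+15\beta.$$

So there are $O(kL)$ descent steps.

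Consider a null step. Add (6.1) for $b$ and for $t^*$, with weights $1-\tau$ and $\tau$. The linear term becomes $\tau\sum_i\omega_ig_i(v_i-z_i)$. Since $|v_i-z_i|\le16t_i$ and $16\tau\le1/(4m)$, each index with $|g_i|>1$ makes a nonnegative total contribution to the two sums. Discarding these indices and using $\omega\le w$, we obtain

$$\Phi(b)-\tau\beta>\Phi(r)-\tau\langle u,z-v\rangle+\frac{|u|^2}{4m}.$$

In a null step $\Phi(r)>\Phi(b)-\tau\beta/2$. Consequently,

$$\langle u,z-v\rangle>\frac\beta2+16k|u|^2\ge\sqrt{k\beta}\,|u|.$$

Thus $u\ne0$ and the reply is valid for $v$. By Lemma 2, the procedure does not stop early.

By (6.2), we have $\log(2+|h|/\delta)\lesssim L$, $\operatorname{wid}A/\delta\lesssim kL^{1/2}$ and $\eta^2/\delta^2\lesssim kL$. Proposition 2 bounds the number of null steps by $O(kL^{5/2})$, and by $O(L^2)$ if $\alpha=0$. For large $K$, this contradicts the number of steps performed. ∎

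**Theorem 1.** *Fix $m>1$. In each of the cases (a)–(d), the proposed method finds an $\varepsilon$-solution of VWP with $O(\varepsilon^{-\alpha}\log^4(1/\varepsilon))$ reweighting steps. The constant depends only on $m$ and, where relevant, on $p,q,\kappa$. In particular, the exponent (1.3) is attained for every $p\in[1,\infty]$.*

*Proof.* We show that a phase starting with $C(y)\le C^*+\Delta$ records a candidate of cost at most $C^*+2\Delta/3$. The first phase satisfies this hypothesis. Call a round *far* if $\|x^*-y\|>30D$ at its start, and put

$$\Psi=w^Tt-3\beta\log_2(10D/\Delta).$$

We claim that a far round starting with $w^Tt\le C^*+2\Delta$ increases $w^Tt$ by at most $2\beta$ and decreases $\Psi$ by at least $\beta$. If the round ends at item 2, the increase is at most $w_SD\le2\beta$ and $D$ doubles, so the claim holds.

Otherwise let $y'$ be the point of $[y,x^*]$ at distance $30D$ from $y$. Then $C(y')\le C(y)$. The vector $t^*$ of Lemma 3 satisfies $w^Tt^*\le w^Tt$ and, by the triangle inequality, $t^*\ge15D\mathbf 1$. The vector $w-\omega$ has sum $\beta/D$ and is supported on $S$, where $r_i(x)\le2D+\|x-y\|$. Lemma 3 therefore gives

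$$C(x)\le w^Tt-12\beta+\beta\|x-y\|/D.$$

If $\|x-y\|\ge4D$, then $w^Tt$ rises by at most $2\beta$ and $D$ doubles. If not, $w^Tt$ falls by at least $4\beta$ and $D$ halves. This proves the claim.

At the start of the phase, $\Psi=w^Tt\le C^*+1.1\Delta$. As long as all rounds are far, we have $w^Tt\le C^*+1.2\Delta$ by induction. Indeed, after one more far round $D\le w^Tt\le3$. Hence $\log_2(10D/\Delta)\le L$ and

$$C^*\le w^Tt\le\Psi+0.1\Delta.$$

This inequality also shows that at most $36L$ initial rounds are far. In the first round that is not far, Lemma 3 applies with $\omega=w$ and $y'=x^*$. The recorded candidate has cost at most

$$\tfrac12(w^Tt+C^*)+\beta\le C^*+0.6\Delta+\beta\le C^*+2\Delta/3.$$

The final error is thus at most $\varepsilon/5\le\varepsilon C^*$.

Each phase calls Local $O(L)$ times. If $\alpha=0$, the $O(L)$ phases take $O(L^4)$ steps. If $\alpha>0$, the bounds $O(\Delta^{-\alpha}L^{7/2})$ for the phases form a geometric series with sum $O(\varepsilon^{-\alpha}L^{7/2})$. ∎

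## 7. Lower Bounds

Let $p=1$ or $2<p\le\infty$. We hide a point of a cube in the feasible region, as in the classical bounds for nonsmooth minimization [3, 13]. The main task is to show that no choice of weights, and no projection, gives more than local information about this point.

### 7.1 The instances

Let $n$ be a large power of two, and let $e_1,\dots,e_n$ be the standard basis. Let $H$ be the Sylvester–Hadamard matrix, which is symmetric with entries $\pm1$ and satisfies $H^2=nI$ and $H\mathbf 1=ne_1$.

The region will lie in a subspace of $R^d$ parametrized by $(y,\zeta)\in R^n\times R^{3n}$. For a large integer $N$, the coordinates of the point $(y,\zeta)$ are:

- for $p=1$, the vector $Hy/n$ followed by $N$ copies of $\zeta/N$;
- for $2<p<\infty$, $N$ copies of $N^{-1/p}y$ followed by $\zeta$;
- for $p=\infty$, $N$ copies of $y$ followed by all numbers $y_i\pm\zeta_j$.

Up to a constant factor, the squared Euclidean length is $|(y,\zeta)|^2=\Lambda^2\|y\|_2^2+\|\zeta\|_2^2$, where $\Lambda$ grows as a power of $N$.

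The customers are $a_i=(-e_i,0)$, with $w_i=1/n$. Put $\rho_i(y)=r_i(y,0)$. Then $r_i=\rho_i+\|\zeta\|_p$ for $p=1,\infty$, and $r_i=(\rho_i^p+\|\zeta\|_p^p)^{1/p}$ otherwise. In all cases

$$r_i(y,\zeta)\ge\rho_i(y)\ge1+y_i. \tag{7.1}$$

For $p=1$, this follows by pairing $H(y+e_i)/n$ with the sign vector $He_i$.

We choose a small constant $c_1$, and then a small constant $c_2$, and set

$$s=\begin{cases}(100\,n\ln n)^{-1/2},&p=1,\\ c_2n^{-3/(p-2)},&2<p<\infty,\\ 1/10,&p=\infty,\end{cases}\qquad M=32n,\qquad\eta=\frac sM,\qquad G=\frac{c_1\eta}n.$$

Let $g(y)=2\|y\|_\infty-2s$ if $p>2$. If $p=1$, let $g(y)$ be the maximum of this expression and $20s(\|Hy\|_\infty-1/2)$.

Call $y$ *central* if $g(y)\le\|y\|_\infty+s$. A central point has $\|y\|_\infty\le3s$, and also $\|Hy\|_\infty\le0.7$ if $p=1$. At central points,

$$\rho_i(y)\le1+y_i+Gs/40,\qquad\sum_i|\partial_j\rho_i(y)-\delta_{ij}|\le G\quad\text{for all }j. \tag{7.2}$$

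For $p=1,\infty$, this holds because $\rho_i=1+y_i$ near $y$. For the other $p$, the identity $\rho_i^p=(1+y_i)^p+\sum_{j\ne i}|y_j|^p$ shows that the two errors are $O(ns^p)$ and $O(ns^{p-1})$. A small $c_2$ then gives (7.2).

Let $\Theta=\{-M\eta,\dots,-\eta,0,\eta,\dots,M\eta\}^n$, and write $\bar y$ for the mean of the entries of $y$. For $\theta\in\Theta$ and $b\in R^{3n}$ we use the polyhedral constraints

$$(P_b):\ \ \bar y+b^T\zeta\ge G\,g(y),\qquad\quad(P_{b,j}):\ \ \bar y+b^T\zeta\ge G|y_j-\theta_j|.$$

All vectors $b$ will satisfy $\|b\|_2\le\sigma\sqrt n$, where $\sigma$ is a sufficiently high power of $1/n$. Thus $|b^T\zeta|\le2n\sigma\|\zeta\|_p$. Finally, we choose $N$, polynomial in $n$, so that $3Gs/(\sigma\Lambda)\le\eta$.

**Lemma 4.** *Fix nonzero weights $c\ge0$. Take any finite system of the above constraints that contains $(P_b)$. Let $(y,\zeta)$ minimize $\sum_ic_ir_i^m$ over this system, and suppose that*

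$$\bar y+b^T\zeta\le G(\|y\|_\infty+s). \tag{7.3}$$

*Any two vectors $y$ obtained in this way, possibly from different systems, are at $l_\infty$-distance at most $\eta$.*

*Proof.* By $(P_b)$ and (7.3), $y$ is central, so $0.7\le\rho_i(y)\le2$.

The subgradients of $g$ and of $|y_j-\theta_j|$ lie in $[-2,2]^n$, and $2nG\le1/2$. Hence adding $\tau\mathbf 1$ to $y$, with $\tau\ge0$, improves each constraint by at least $\tau/2$. With $\tau=4n\sigma\|\zeta\|_p$, the point $(y+\tau\mathbf 1,0)$ is feasible, and its distances are at most $\rho_i(y)+n\tau$. By optimality, some $i$ satisfies

$$r_i(y,\zeta)-\rho_i(y)\le4n^2\sigma\|\zeta\|_p.$$

The left side equals $\|\zeta\|_p$ for $p=1,\infty$, and is $\gtrsim\min(\|\zeta\|_p,\|\zeta\|_p^p)$ otherwise. For small $\sigma$ this forces $\|\zeta\|_p\le G$. Thus $r_i=1+y_i+O(G)$. Also $\bar y=O(G)$, by $(P_b)$ and (7.3).

Now keep $\zeta$ fixed. The constraints read $\bar y\ge Gf(y)$, where $f$ is convex with subgradients in $[-2,2]^n$. Moving along $\mathbf 1$ verifies Slater's condition. So there are $\lambda\ge0$ and $\xi\in[-2,2]^n$ with

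$$\sum_i\mu_i\,\partial_j\rho_i(y)=\lambda(1-nG\xi_j),\qquad\mu_i=c_ir_i^{m-1}\frac{\partial r_i}{\partial\rho_i}=c_ir_i^{m-1}(1+O(G)).$$

By (7.2), the left side differs from $\mu_j$ by at most $G\|\mu\|_\infty$. Since $\mu\ne0$, we get $\lambda>0$ and $\mu_j=\lambda(1+O(nG))$. Therefore every $c_j$ is positive, and

$$r_j=(\lambda/c_j)^{1/(m-1)}(1+O(nG)).$$

The mean of the $r_j$ is $1+O(G)$, which eliminates $\lambda$:

$$y_j=\frac{n\,c_j^{-1/(m-1)}}{\sum_ic_i^{-1/(m-1)}}-1+O(nG).$$

The main term depends only on $c$, and the implied constant only on $m$ and $p$. Since $nG=c_1\eta$, a small $c_1$ completes the proof. ∎

### 7.2 The number of steps

**Theorem 2.** *Fix $m>1$, let $p=1$ or $2<p\le\infty$, and let $\varepsilon$ be sufficiently small. There are equally weighted customers, with $n$ and $d$ polynomial in $1/\varepsilon$, for which each of the following needs $\Omega(\varepsilon^{-\alpha(p)}/\log^2(1/\varepsilon))$ steps in the worst case:*

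1. *a randomized reweighting method that finds an $\varepsilon$-solution with probability at least $2/3$ for every nonempty polyhedron $X$;*
2. *a deterministic method that finds an $\varepsilon$-solution for every nonempty polyhedron $X$, using reweighting steps and Euclidean projections of arbitrary points onto $X$.*

*Proof.* Suppose that the method makes $T\le n$ steps, adding idle steps if necessary. Draw $\theta$ uniformly from $\Theta$.

*The answers.* We maintain a vector $b$, a set $S$ of disclosed indices, and a system $Y$ of constraints containing $(P_b)$. Initially $b=0$, $S=\emptyset$ and $Y=\{(P_0)\}$. Each answer will solve the problem of its step over the updated $Y$, and will satisfy $(P_{b,j})$ for all $j\notin S$. All free choices follow fixed rules that use only the queries and the disclosed data.

To *disclose at* a point $y^0$ with $\|y^0\|_\infty\le3s$, let $R=\max_{j\notin S}|y_j^0-\theta_j|$, with $R=0$ if no index remains. Each $j\notin S$ with $|y_j^0-\theta_j|\ge R-2\eta$ is added to $S$, and $(P_{b,j})$ is added to $Y$. Any point of the new $Y$ with $\|y-y^0\|_\infty\le\eta$ then satisfies the remaining constraints $(P_{b,j})$. Indeed, their right sides are below $G(R-\eta)$, while that of the index attaining $R$ is at least this number.

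Consider a reweighting step. If some minimizer over $Y$ violates (7.3), return it. It satisfies every $(P_{b,j})$, whatever $\theta$ is.

Otherwise choose a minimizer $(y^0,\zeta^0)$, disclose at the central point $y^0$, and return a minimizer over the new $Y$. This minimizer satisfies (7.3). If it did not, the new constraints would be inactive, and by convexity it would also minimize over the old $Y$. Lemma 4 now gives $\|y-y^0\|_\infty\le\eta$, as required.

Consider the projection of a point $z$, which we may assume lies in our subspace. Let $x^0=(y^0,\zeta^0)$ be its projection onto $Y$. If $\|y^0\|_\infty\ge3s$, then $(P_b)$ implies every $(P_{b,j})$ at $x^0$, and we return $x^0$.

Otherwise choose a unit vector $e\in R^{3n}$ orthogonal to all earlier such vectors and to the $\zeta$-parts of $z$, of $x^0$ and of all earlier answers. These are at most $2n$ conditions. Replace $b$ by $b+\sigma e$, add the new $(P_b)$, and disclose at $y^0$. Return the projection $x=(y,\zeta)$ of $z$ onto the new $Y$.

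The point $x^1=(y^0,\zeta^0+3Gs\,e/\sigma)$ lies in the new $Y$, because the old constraints do not involve the direction $e$ and $g(y^0)+3s\ge\|y^0\|_\infty+s$. Since $x$ lies in the old $Y$,

$$|x-x^0|^2\le|x-z|^2-|x^0-z|^2\le|x^1-z|^2-|x^0-z|^2=(3Gs/\sigma)^2.$$

By the choice of $N$, we again have $\|y-y^0\|_\infty\le\eta$.

After the last step, add $(P_{b,j})$ for all $j\notin S$, and let $X$ be the resulting polyhedron. Each answer lies in $X$, because all later changes of $b$ are orthogonal to its $\zeta$-part. It is optimal over a superset of $X$, so it is a valid answer for $X$. If there are no projections, then $b=0$ throughout and $X$ depends only on $\theta$, as the randomized case requires.

*A solution locates $\theta$.* By Hoeffding's inequality, with probability $1-o(1)$ we have $|\bar\theta|\le s/40$ and, for $p=1$, also $\|H\theta\|_\infty\le1/2$. In this event put

$$y^*=\theta+(Gs/10-\bar\theta)\mathbf 1.$$

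Its mean is $Gs/10$, and $\|y^*-\theta\|_\infty\le s/20$. Also $g(y^*)\le s/10$, where for $p=1$ we use $H\mathbf 1=ne_1$. Hence $(y^*,0)\in X$, and (7.2) gives $C^*\le1+Gs/8$.

Let $\varepsilon\le Gs/16$. An $\varepsilon$-solution $(y,\zeta)$ has cost at most $1+Gs/4$. Thus $\|\zeta\|_p\le2$, and $\bar y\le Gs/4$ by (7.1). For small $\sigma$, every term $b^T\zeta$ is then at most $Gs/12$. Feasibility gives

$$\|y-\theta\|_\infty\le s/3. \tag{7.4}$$

After fixing the random choices of the method suitably, its output satisfies (7.4) with probability at least $1/2$ over $\theta$.

*Counting the runs.* For each step record $\lfloor R/\eta\rfloor\in\{0,\dots,4M\}$, the newly disclosed indices and their values $\theta_j$. A step without disclosure records $0$ and no index. The record determines the entire run, including the output.

Given the earlier record and $\lfloor R/\eta\rfloor$, each newly disclosed $\theta_j$ has at most 8 possible values. A total of $l$ disclosures can be distributed among the steps in at most $2^{l+T}$ ways. So at most $(8M+2)^T(16n)^l$ records disclose exactly $l$ indices.

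For a fixed record, the disclosed coordinates of $\theta$ are prescribed. Condition (7.4) restricts each other coordinate to at most half of its $2M+1$ values. Since $M=32n$,

$$\frac12\le(8M+2)^T\sum_{l=0}^n\Big(\frac{16n}{2M+1}\Big)^l2^{-(n-l)}\le(8M+2)^T\,2^{1-n}.$$

Hence $T\gtrsim n/\log n$.

Finally, take for $n$ the largest power of two with $Gs/16\ge\varepsilon$. The product $Gs$ has the order of $s^2/n^2$, which is

$$\frac1{n^3\ln n}\quad(p=1),\qquad n^{-(2p+2)/(p-2)}\quad(2<p<\infty),\qquad n^{-2}\quad(p=\infty).$$

Thus $n\gtrsim\varepsilon^{-\alpha(p)}/\log^{1/3}(1/\varepsilon)$, and the theorem follows. ∎

## 8. Conclusions

For every fixed $l_p$-norm and every fixed exponent $m>1$, the worst-case number of reweighting steps for the constrained Weber problem in arbitrary dimension is $\varepsilon^{-\alpha(p)}$ up to logarithmic factors. A polylogarithmic bound independent of the instance exists exactly when $1<p\le2$. For deterministic methods, allowing Euclidean projections does not change the exponent.

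These results count exact steps. The strategy of Proposition 2 involves Gaussian averages of solutions of convex programs, and no bound on arithmetic operations is claimed. It remains open whether the exponent $1/2-1/q$ is sharp among all $q$-uniformly convex norms when $q>2$, and whether the second part of Theorem 2 extends to randomized methods.
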